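# A PATHWISE PROOF OF THE CLUSTERING THRESHOLD FOR HOMOGENIZED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the local clustering theorem for tokens on the sphere driven by common attention and MLP noise. The theorem involves one explicit exponent. A negative exponent makes nearby tokens merge with high probability, and a positive exponent prevents distinct tokens from merging. We write each squared distance exactly as its initial value times an exponential, and control the noise for all pairs and all times by one maximal inequality. The rest is deterministic: clustering follows by one integration, and non-convergence by dividing by time. The same formula shows that distinct tokens almost surely do not merge when the exponent is zero, a case the original theorem leaves open.

## 1 INTRODUCTION

When depth is read as time, the tokens of a normalized transformer become interacting particles on a sphere (Geshkovski et al., 2025). If the weights are drawn afresh in each layer, the particles share a random forcing. Koubbi et al. (2026) derive this forcing for attention, and Agazzi et al. (2026) derive it for the MLP block. For the model containing both, Theorem 1 of Anonymous (2026) shows that the sign of an explicit number $\lambda=\lambda_{\mathrm{MLP}}+\lambda_{\mathrm{ATT}}$ decides whether nearby tokens collapse to a point.

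The known proof builds two Lyapunov functions from small powers of the pairwise distances, one for each sign of $\lambda$. Each gives a supermartingale only while the relevant distances are small, and neither is smooth where tokens coincide. The argument must therefore handle exits from a neighbourhood, returns to it, and collisions.

In this paper we avoid all three. The squared distance between two tokens satisfies a linear scalar equation with bounded random coefficients on the whole configuration space, and we solve that equation.

### 1.1 CONTRIBUTIONS

- We prove the theorem of Anonymous (2026) with its original hypotheses and conclusions (Theorem 1). Both parts follow from one formula (Proposition 3). Beyond Itô calculus, the only result we quote is the maximal inequality for nonnegative local martingales.
- We extend the non-convergence statement to $\lambda=0$ (Proposition 4). Remark 30 of Anonymous (2026) records this case as open.

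The table compares the two proofs of Theorem 1.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Itô's formula for an overlap | Lemmas 11 and 12, for each noise separately | The same calculation, once, for their sum |
| Softmax estimates | Two different arguments (Lemmas 13 and 19) | One trace identity |
| Identifying $\lambda$ | Expansions of drift and variance (Lemma 14, Proposition 15), and a further logarithmic calculation for part (i) | One exact drift formula; the variance only has to be bounded |
| Coincident tokens | Non-collision (Lemma 20), pathwise uniqueness, localization | Covered by the exponential formula |
| Clustering | Positive powers (Lemma 16), an exit time, the maximal inequality, Fatou's lemma, supermartingale convergence | The maximal inequality, then one integration |
| Repulsion | A negative power, two hitting times, optional stopping, the Markov property | The same inequality, then division by $t$ |

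### 1.2 RELATED WORK

The closest work is Anonymous (2026). The same theorem appears in Scardala et al. (2026), whose proof outline also uses positive and negative powers. We know of no other proof. Several of our ingredients are already in Anonymous (2026): the overlap calculation, the attention part of our drift formula (its Appendix C.2), and the covariance form of the softmax derivative (its Lemma 19). That paper also follows the logarithm of a distance along paths, to exclude collisions and to find the rate of collapse once convergence is known (its Lemma 20, Corollary 6 and Proposition 31). We rederive everything we need. Covariance formulas for the derivative of attention appear earlier in Kim et al. (2021) and Castin et al. (2024).

When the distance between two particles is itself a diffusion, one-dimensional boundary theory applies. This covers isotropic flows on the sphere, including those with zero exponent (Raimond, 1999; Cranston et al., 2016). Two-point analyses of related transformer models are given by Fedorov et al. (2026), Engel & Shalova (2026) and Shalova (2026). Here attention couples each pair to all the other tokens, so this reduction is not available in general.

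Our tools are classical. The solution formula for a linear stochastic equation is due to Doléans-Dade (1970). Combining a logarithm with the exponential martingale inequality is standard in stochastic stability theory (Mao, 2007). The time-average bound in Appendix B.2 is the "persistence in the mean" argument of stochastic population dynamics (Liu et al., 2011). The integration in Appendix B.1 is the one that solves the logistic equation, and is an instance of the method of Bihari (1956). Our contribution is to reduce both parts of the clustering theorem to these elementary steps.

## 2 SETUP AND NOTATION

Fix $N\ge2$ and $d\ge3$, and let $\mathcal M:=(\mathbb S^{d-1})^N$. For $X=(X^1,\dots,X^N)\in\mathcal M$ and $z\in\mathbb R^d$, define the softmax average

$$m_X(z):=\sum_{k=1}^N w_k(z)X^k,\qquad w_k(z):=\frac{e^{\langle z,X^k\rangle}}{\sum_l e^{\langle z,X^l\rangle}}.$$

Attention with parameters $\theta=(V,H)\in\Theta:=(\mathbb R^{d\times d})^2$ is $\mathrm{Attn}_\theta[X](x):=V m_X(Hx)$. Under the law $\rho_*$ of $\theta$, all entries are independent centered Gaussians, with variance $\sigma_V^2/d$ in $V$ and $\sigma_H^2/d$ in $H$, where $\sigma_V,\sigma_H\ge0$. Let $W$ be a cylindrical Wiener process on $L^2(\rho_*)$.

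The MLP noise is a centered Gaussian field $B$, independent of $W$, with

$$\mathbb E[B_t(x)B_s(y)^\top]=(t\wedge s)\,\kappa(\langle x,y\rangle)I_d,\qquad \kappa\in C^2([-1,1]).$$

In the transformer model, $\kappa$ is determined by the activation and the bias variances. Its particular form plays no role below.

With $P_x:=I_d-xx^\top$, the tokens obey the Itô system

$$\begin{aligned}dX^i_t={}&P_{X^i_t}\int_\Theta \mathrm{Attn}_\theta[X_t](X^i_t)\,W(d\theta,dt)+P_{X^i_t}\,dB_t(X^i_t)\\&-\frac12X^i_t\Big[\int_\Theta\|P_{X^i_t}\mathrm{Attn}_\theta[X_t](X^i_t)\|^2\rho_*(d\theta)+(d-1)\kappa(1)\Big]dt.\end{aligned}\tag{1}$$

As usual, the integrals of $f$ and $g$ against $W$ have covariation $\int_\Theta fg^\top d\rho_*\,dt$, while $dB_t(x_t)$ and $dB_t(y_t)$ have covariation $\kappa(\langle x_t,y_t\rangle)I_d\,dt$. Throughout, $(X_t)$ is any continuous $\mathcal M$-valued solution with deterministic initial value $X_0$. The overlaps, the deficits and the largest deficit are

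$$\rho_{ij}:=\langle X^i,X^j\rangle,\qquad u_{ij}:=1-\rho_{ij}=\tfrac12\|X^i-X^j\|^2,\qquad M:=\max_{i,j}u_{ij}\le2.$$

We write $[Y]$ for the quadratic variation of $Y$. We use the maximal inequality of Ville and Doob (see Revuz & Yor, 1999, Chapter II): if $Y$ is a nonnegative continuous local martingale with deterministic initial value, then

$$\mathbb P\Big(\sup_{t\ge0}Y_t\ge r\Big)\le Y_0/r\qquad\text{for every } r>0.\tag{2}$$

## 3 MAIN RESULTS

As motivation, consider the logistic equations $\dot u=u(2\lambda\mp Cu)$ with $C>0$. With the minus sign and $\lambda>0$, no positive solution tends to zero. With the plus sign and $\lambda<0$, every sufficiently small solution does. We will see that, up to a martingale, the growth rate of each deficit lies between two such rates, with

$$\lambda:=\lambda_{\mathrm{MLP}}+\lambda_{\mathrm{ATT}},\qquad\lambda_{\mathrm{MLP}}:=\tfrac12\big[(d-3)\kappa'(1)-(d-1)\kappa(1)\big],\qquad\lambda_{\mathrm{ATT}}:=-\frac{\sigma_V^2(d-1)}{2d}.$$

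**Theorem 1** (Anonymous, 2026). *Let $d\ge3$ and $N\ge2$.*

*(i) If $\lambda>0$, then $\mathbb P_{X_0}\big(u_{ij}(X_t)\to0\big)=0$ for all $X_0\in\mathcal M$ and all $i\ne j$ such that $u_{ij}(X_0)>0$.*

*(ii) If $\lambda<0$, then to each $\varepsilon\in(0,1)$ corresponds a $\delta>0$ such that $\mathbb P_{X_0}\big(M(X_t)\to0\big)\ge1-\varepsilon$ whenever $M(X_0)<\delta$.*

**Remark 2.** The proof is quantitative. Let $C$ be the constant of Proposition 3, which does not depend on $N$. In part (i), $\liminf_{t\to\infty}t^{-1}\int_0^tu_{ij}(X_s)\,ds\ge\lambda/C$ almost surely. In part (ii), one may take $\delta=\frac{|\lambda|}{2C}(\varepsilon/N^2)^{C/(2|\lambda|)}$.

All that the proof needs from the model is contained in the next statement.

**Proposition 3.** *There is a constant $C>0$, depending only on $d,\kappa,\sigma_V,\sigma_H$, with the following property. For every $X_0\in\mathcal M$ and every pair $i<j$, almost surely for all $t\ge0$,*

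$$u_{ij}(X_t)=u_{ij}(X_0)\exp\Big(n^{ij}_t+\int_0^t\beta_{ij}(X_s)\,ds\Big),\tag{3}$$

*where $n^{ij}$ is a continuous local martingale starting at zero, $\beta_{ij}$ is a measurable function on $\mathcal M$, and*

$$[n^{ij}]_t\le Ct,\qquad 2\lambda-Cu_{ij}\le\beta_{ij}\le2\lambda+CM.\tag{4}$$

The lower bound on $\beta_{ij}$ involves only the chosen pair. This is why part (i) needs no assumption on the other tokens.

**Proof sketch.** Itô's formula gives (3) with $\beta_{ij}=(d-3+u_{ij})b-(d-1)a$. Here $a$ is the mean variance of the noises acting on the two tokens, and $b$ is the variance of their difference divided by the squared distance. A trace bound on the softmax derivative then gives (4). By (2), there is a random constant $S$ with an exponential tail such that $|n^{ij}_t|\le S+|\lambda|t$ for all pairs and all times. The noise thus consumes at most half of the rate $2\lambda$, and we conclude on each path as for the logistic equation. Appendices A and B contain the complete proof.

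The same calculation decides the behaviour at the threshold.

**Proposition 4.** *The conclusion of Theorem 1(i) also holds when $\lambda=0$.*

This is proved in Appendix C, which is not needed for Theorem 1.

## 4 CONCLUSION

The local clustering threshold follows from one formula for the deficits, valid on all of $\mathcal M$. In our argument the exponential martingales of $n^{ij}$ take the place of the small powers of $u_{ij}$ in the earlier proof. They are local martingales wherever the tokens are, so the token process never has to be stopped or restarted.

**Limitations and future work.** We do not revisit the global synchronization condition or the Jacobian exponents of Anonymous (2026). As in that paper, our radius $\delta$ depends on $N$. Proposition 4 concerns convergence along paths and does not exclude convergence in probability, which occurs for isotropic flows with zero exponent (Cranston et al., 2016). It would be interesting to know whether this persists with attention.

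## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

Section 2 states all assumptions and the one quoted inequality. The appendices prove every other step and invoke no lemma of Anonymous (2026).

## A PROOF OF THE EXPONENTIAL FORMULA

In this appendix we prove Proposition 3.

**The total noise.** Put $\nu:=\sigma_V^2/d$ and $m_i:=m_X(HX^i)$. Let $dG^i$ be the sum of the two noises acting on token $i$ in (1), before projection. Since $\mathbb E_V[(Vz)(Vz')^\top]=\nu\langle z,z'\rangle I_d$, the covariation of $G^i$ and $G^j$ is $K_{ij}I_d\,dt$, and (1) becomes

$$dX^i=P_{X^i}\,dG^i-\tfrac{d-1}2K_{ii}X^i\,dt,\qquad K_{ij}:=\kappa(\rho_{ij})+\nu\,\mathbb E_H\langle m_i,m_j\rangle.\tag{5}$$

Fix a pair, and abbreviate $x=X^i$, $y=X^j$, $\rho=\rho_{ij}$, $u=u_{ij}$. Then $K_{ii}+K_{jj}=2a$ and $K_{ij}=a-bu$, where

$$a:=\kappa(1)+\frac\nu2\,\mathbb E_H\big[\|m_i\|^2+\|m_j\|^2\big],\qquad b:=\frac{\kappa(1)-\kappa(\rho)}{1-\rho}+\nu\,\frac{\mathbb E_H\|m_i-m_j\|^2}{\|x-y\|^2}.\tag{6}$$

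When $u=0$ we have $K_{ij}=a$, and we set $b:=\kappa'(1)$.

**Bounds on $a$ and $b$.** Since $\nabla w_k=w_k(X^k-m_X)$, the derivative of $m_X$ is the positive semidefinite matrix $\sum_kw_k(X^k-m_X)(X^k-m_X)^\top$. Its trace is

$$1-\|m_X\|^2=\sum_{k,l}w_kw_l\,u_{kl}\in[0,M].$$

Thus $1-M\le\|m_X\|^2\le1$, and $m_X$ is $M$-Lipschitz on $\mathbb R^d$. In particular

$$0\le\mathbb E_H\|m_i-m_j\|^2\le M^2\,\mathbb E_H\|H(x-y)\|^2=\sigma_H^2M^2\|x-y\|^2.$$

The first term of $b$ differs from $\kappa'(1)$ by at most $\frac12\|\kappa''\|_\infty u$. Set $a_0:=\kappa(1)+\nu$, $b_0:=\kappa'(1)$ and $C_0:=\nu+2\nu\sigma_H^2+\frac12\|\kappa''\|_\infty$. Using $u\le M\le2$, we obtain on all of $\mathcal M$

$$0\le a_0-a\le C_0M,\qquad-C_0u\le b-b_0\le C_0M.\tag{7}$$

In particular $a$ and $b$ are bounded.

**Itô's formula.** The product rule applied to (5) gives

$$du=\big[(d-1)a\rho-(a-bu)\operatorname{Tr}(P_xP_y)\big]dt+dL,\qquad dL:=-\langle y-\rho x,dG^i\rangle-\langle x-\rho y,dG^j\rangle.$$

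Here $\operatorname{Tr}(P_xP_y)=d-2+\rho^2=(d-1)\rho+(d-2-\rho)u$. The vectors $y-\rho x$ and $x-\rho y$ have squared length $1-\rho^2$ and inner product $-\rho(1-\rho^2)$, so $d[L]=2(1-\rho^2)\big(a-\rho(a-bu)\big)dt$. Therefore $du=\alpha u\,dt+dL$ and $d[L]=qu^2\,dt$, with the bounded coefficients

$$\alpha:=(d-2+\rho^2)b-(d-2-\rho)a,\qquad q:=2(1+\rho)(a+\rho b).\tag{8}$$

Define

$$\beta:=\alpha-\tfrac12q=(d-3+u)\,b-(d-1)\,a.$$

Since $2\lambda=(d-3)b_0-(d-1)a_0$, we have

$$\beta-2\lambda=(d-3)(b-b_0)+(d-1)(a_0-a)+ub.$$

By (7) and $d\ge3$, there is a constant $C=C(d,\kappa,\sigma_V,\sigma_H)>0$ such that $-Cu\le\beta-2\lambda\le CM$ and $q\le C$.

**Solving the equation.** Let $n:=\int_0^\cdot\mathbf 1_{\{u>0\}}u^{-1}\,dL$. This continuous local martingale is well defined, with $[n]_t=\int_0^t\mathbf 1_{\{u>0\}}q\,ds\le Ct$. The integral $\int\mathbf 1_{\{u=0\}}\,dL$ has zero quadratic variation, so $dL=u\,dn$. Hence

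$$du=u\,(\alpha\,dt+dn),\qquad u\,d[n]=uq\,dt.$$

For $E_t:=\exp\big(-n_t-\int_0^t\beta\,ds\big)$, the product rule gives

$$d(uE)=uE\,\big(\alpha-\beta+\tfrac12q-q\big)\,dt=0.$$

So $uE$ is constant in time. This is (3), whether or not $u(X_0)=0$. ∎

## B PROOFS FOR THE TWO REGIMES

Let $\lambda\ne0$, and define

$$p:=\frac{2|\lambda|}C,\qquad S:=\max_{i<j}\,\sup_{t\ge0}\big(|n^{ij}_t|-|\lambda|t\big).$$

For each pair and each sign, $\exp\big(\pm pn^{ij}_t-\frac12p^2[n^{ij}]_t\big)$ is a positive local martingale starting at $1$. By (4), it is at least $\exp\big(p(\pm n^{ij}_t-|\lambda|t)\big)$. Applying (2) to these $N(N-1)$ processes gives, for every $X_0$,

$$\mathbb P_{X_0}(S>R)\le N^2e^{-pR},\qquad R>0.\tag{9}$$

In particular $S<\infty$ almost surely. From here on we argue on a fixed path.

### B.1 CLUSTERING

*Proof of Theorem 1(ii).* Choose $R$ with $N^2e^{-pR}=\varepsilon$, and set $\delta:=|\lambda|e^{-R}/(2C)$. Let $M(X_0)<\delta$, and work on $\{S\le R\}$, which has probability at least $1-\varepsilon$ by (9).

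Write $J_t:=C\int_0^tM(X_s)\,ds$. Insert $n^{ij}_t\le R-\lambda t$ and $\beta_{ij}\le2\lambda+CM$ into (3), and maximize over pairs:

$$M(X_t)\le\delta\,e^{R+\lambda t+J_t}=\frac{|\lambda|}{2C}\,e^{\lambda t+J_t}.\tag{10}$$

Consequently

$$1-e^{-J_t}=\int_0^tCM(X_s)e^{-J_s}\,ds\le\frac{|\lambda|}2\int_0^\infty e^{\lambda s}\,ds=\frac12.$$

Thus $e^{J_t}\le2$, and (10) yields $M(X_t)\le(|\lambda|/C)\,e^{\lambda t}\to0$. ∎

### B.2 REPULSION

*Proof of Theorem 1(i).* Let $i<j$ and $u_{ij}(X_0)>0$. Insert $n^{ij}_t\ge-S-\lambda t$ and $\beta_{ij}\ge2\lambda-Cu_{ij}$ into (3):

$$\log2\ge\log u_{ij}(X_t)\ge\log u_{ij}(X_0)-S+\lambda t-C\int_0^tu_{ij}(X_s)\,ds.$$

Dividing by $t$ gives, almost surely,

$$\liminf_{t\to\infty}\frac1t\int_0^tu_{ij}(X_s)\,ds\ge\frac\lambda C>0.$$

Hence $u_{ij}(X_t)$ does not tend to zero. ∎

## C PROOF FOR THE CRITICAL CASE

*Proof of Proposition 4.* Let $\lambda=0$, fix a pair with $u(X_0)>0$, and keep the notation of Appendix A. Because $\kappa$ is a covariance, $|\kappa|\le\kappa(1)$. If $\kappa(1)=0$, then $\kappa\equiv0$ and $\lambda=0$ forces $\sigma_V=0$, so the tokens do not move. We may therefore assume $\kappa(1)>0$.

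By (6), $a\ge\kappa(1)$ and $b\ge0$. For $u\le1$, (8) then gives $q\ge2\kappa(1)$, and so $\alpha=\beta+\frac12q\ge\kappa(1)-Cu$.

Set $A:=2C/\kappa(1)$. By (3) the deficit stays positive, so $F_t:=\log u(X_t)+Au(X_t)$ is a continuous semimartingale. Whenever $u\le\min(1,1/A)$, its drift satisfies

$$\beta+A\alpha u\ge-Cu+Au\big(\kappa(1)-Cu\big)=Cu(1-Au)\ge0.$$

On the event $\{u(X_t)\to0\}$, the drift is eventually nonnegative while $F_t\to-\infty$. The local martingale part $Q$ of $F$, with $Q_0=0$, must then tend to $-\infty$.

This has probability zero. Indeed, for an integer $k\ge1$, let $\tau_k$ be the first time $Q$ reaches $k$. Then $k-Q_{t\wedge\tau_k}$ is a nonnegative continuous local martingale, so its paths are almost surely bounded by (2). A path on which $Q_t\to-\infty$ has $\tau_k=\infty$ for some $k$, and makes that process unbounded. ∎
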